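\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\obj}{\mathcal L}
\newcommand{\W}{\mathcal W^*}
\newcommand{\En}{\mathcal E}
\newcommand{\bO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Large-Time Rates for the Langevin Dynamics\\ under a Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the overdamped Langevin dynamics must spread along an unbounded set of minimizers of an objective $\obj:\R^d\to\R$ with a global Polyak--{\L}ojasiewicz (PL) inequality. Fornasier, Sun and Ward proved that the relative Dirichlet energy of the law is $\bO(1/t)$ and, without a rate, that the law leaves every compact set. Under the hypotheses of their two-phase theorem, we show that the energy is $\bO(t^{-1-\nu/2})$ and that compact sets have probability $\bO(t^{-\nu/2})$, with $\nu=1$. If $\obj$ is $C^2$ with bounded Laplacian and its minimizers have codimension $n$, the same bounds hold with $\nu=d/(n+1)$. Both exponents are optimal. In particular, the value $\nu=d-n$ suggested by quadratic objectives is false in general, although we prove that it is exact when the minimizers have Euclidean volume growth. As a consequence, for $n\ge1$, the dynamics is transient for all $C^2$ PL objectives with bounded Laplacian and codimension $n$ if and only if $d\ge 2n+2$.
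\end{abstract}

\section{Introduction}

An overparameterized model has a continuum of optimal parameters, and a noisy gradient method keeps moving among them after the loss has stopped decreasing. The basic continuous-time model of this behavior is the Langevin dynamics
\begin{equation}\label{eq:langevin}
dw_t=-\nabla\obj(w_t)\,dt+\sqrt{2\sigma}\,dB_t\qquad\text{in }\R^d .
\end{equation}
We normalize $\min\obj=0$ and write $\W=\{\obj=0\}$. The symbol $\pi$ denotes both the Gibbs density $e^{-\obj/\sigma}$ and the corresponding, possibly infinite, measure. Let $\rho_t$ be the law of $w_t$ and $\varphi_t=\rho_t/\pi$. \emph{Throughout the paper the initial law satisfies $\varphi_0\in L^2(\pi)$.} With $\mathfrak L=\Delta-\sigma^{-1}\nabla\obj\cdot\nabla$, we study the energies
\begin{equation}\label{eq:energies}
E_j(t)=\int\big|(-\mathfrak L)^{j/2}\varphi_t\big|^2d\pi,\qquad j=0,1,2,\dots
\end{equation}
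Thus $E_0=\int\varphi_t^2\,d\pi$, and $E_1=\int|\nabla\varphi_t|^2d\pi$ is the relative Dirichlet energy. In the notation of \cite{FSW}, $E_j=\int\|\mathfrak F_j\varphi_t\|^2d\pi$. As in that paper, we impose the PL inequality together with a bound on the Laplacian:
\begin{equation}\label{eq:PL}
|\nabla\obj|^2\ge\ell_1\obj,\qquad |\Delta\obj|\le\ell_2\obj+\ell_3 .
\end{equation}

\subsection{The integrable regime}

If $\pi$ has finite mass, the law converges to the normalized Gibbs measure, and a Poincar\'e or log-Sobolev inequality makes the convergence exponential \cite{BGL}. Such inequalities have been derived from PL-type conditions by Chen and Sridharan \cite{CS}, Chewi and Stromme \cite{ChS}, and Gong, He and Shen \cite{GHS}. Under a global PL inequality, however, this regime is narrow. A smooth PL function with a bounded set of minimizers has only one minimizer \cite[Corollary 1.4]{BCR}, and we shall see that \eqref{eq:PL} forces $\pi$ to have infinite mass as soon as $\W$ is unbounded.

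\subsection{The non-integrable regime}

Fornasier, Sun and Ward \cite{FSW} described the dynamics without assuming integrability. Their main theorem identifies two phases. First, under \eqref{eq:PL} with $\sigma\ell_2<\ell_1$, the expected loss falls exponentially fast to a level of order $\sigma$. Then the law spreads along $\W$, and this is quantified by
\begin{equation}\label{eq:FSW}
E_j(t)\le\Big(\frac{j}{2\sigma t}\Big)^jE_0(0).
\end{equation}
They also prove that $E_0(t)\to0$ and $\rho_t(Z)\to0$ for compact $Z$ when $\pi$ has infinite mass, and they point out that their argument gives no rate for these limits. The estimate \eqref{eq:FSW} makes no use of the PL inequality. We know of no better bound for the second phase in this generality.

Other work on motion along minimizers concerns limiting dynamics on $\W$, rather than large times at a fixed noise level; see \cite{LWA,SSP,Lar}. Power laws for non-normalizable Gibbs states are studied in physics for asymptotically flat potentials \cite{AKB}, and a spectral dimension has been used to model stochastic gradient descent \cite{HD}.

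There is a natural guess for the true rate. For $\obj(x,y)=|y|^2$ on $\R^k\times\R^n$, the component $x_t$ is a Brownian motion and $E_j(t)\asymp t^{-j-k/2}$. Moreover, Boumal, Criscitiello and Rebjock \cite{BCR} showed that every smooth PL function takes the form $|y|^2$ on $\W\times\R^n$ after a diffeomorphism. One might therefore expect the rate to be determined by $k=\dim\W$. We show that this is false, even for objectives with bounded Hessian, and we find the correct exponent.

\subsection{Our contribution}

\begin{enumerate}
\item \textbf{A rate for the law.} Under the hypotheses of the two-phase theorem of \cite{FSW}, every bound in \eqref{eq:FSW} gains a factor $t^{-1/2}$, and $\rho_t(Z)=\bO(t^{-1/2})$ when $\W$ is unbounded.
\item \textbf{The effect of overparameterization.} If $\obj$ is $C^2$ with bounded Laplacian and $\W$ has codimension $n$, the gain is $t^{-d/(2n+2)}$, at every noise level. Nothing is assumed about the curvature or the volume of $\W$.
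\item \textbf{Optimality.} Neither exponent can be increased. For the second one we construct PL functions with bounded Hessian whose minimizers look, at large scales, like a snowflake curve rotated about an axis.
\item \textbf{Transience.} The condition $d\ge2n+2$ is the exact threshold above which the dynamics must be transient.
\end{enumerate}

We need one definition. Let $r_\sigma=\sqrt{\sigma/\ell_1}$. We say that $\W$ has \emph{growth at most $D$} if there is $A\ge1$ such that every $r_\sigma$-separated set $Y\subset\W$ satisfies
\begin{equation}\label{eq:growth}
\#\big(Y\cap\overline B(w,R)\big)\le A\,(R/r_\sigma)^D\qquad\text{for all }w\in\R^d,\ R\ge r_\sigma .
\end{equation}
This always holds with $D=d$ and $A=3^d$. Replacing $r_\sigma$ by another length only changes $A$. The assumptions in the next statement are recorded in Section \ref{sec:assumptions}. Assumption \ref{ass:1} is \eqref{eq:PL} with $\sigma\ell_2<\ell_1$. Assumption \ref{ass:2} adds that $\obj\in C^2$ and $\ell_2=0$, and it implies that $\W$ is a manifold.

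\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold and let $\W$ be unbounded. Then, for all $j\ge0$ and $t>0$ (with $0^0=1$),
\begin{equation}\label{eq:main}
E_j(t)\le\Big(\frac{j}{e\sigma t}\Big)^j\left(\frac{C}{r_\sigma^{d}\,(\ell_1t)^{\nu/2}}+e^{-c\ell_1t}E_0(0)\right),
\end{equation}
and $\rho_t(Z)=\bO(t^{-\nu/2})$ for every compact set $Z$, with the following values of $\nu$.
\begin{enumerate}
\item[(a)] One can always take $\nu=1$.
\item[(b)] Under Assumption \ref{ass:2}, let $k=\dim\W$ and $n=d-k$. One can take
\[
\nu=\frac d{n+1},\qquad\text{and more generally}\qquad\nu=\frac{D}{D-k+1}
\]
whenever $\W$ has growth at most $D\in[k,d]$. If $n\ge1$, some $D<d$ is always admissible.
\item[(c)] If, in (b), $\W$ has growth at most $k$, then $E_j(t)\asymp t^{-j-k/2}$ for every $j\ge0$.
\end{enumerate}
The constants $C,c>0$ depend only on $d$, $\ell_3/\ell_1$, $\sigma\ell_2/\ell_1$ and, when $D<d$ is used, on $A$.
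\end{theorem}

Here and below, $\asymp$ means that the ratio of the two sides stays between two positive constants for $t\ge1$.

\begin{theorem}\label{thm:sharp}
Let $1\le k\le d-1$.
\begin{enumerate}
\item[(a)] For every $D\in[k,d)$ there is a PL function $\obj\in C^\infty(\R^d)$ with bounded Hessian and $\dim\W=k$, such that $\W$ has growth at most $D$ and, for all $\sigma>0$, all initial laws and all $j\ge0$,
\[
E_j(t)\asymp t^{-j-\nu/2},\qquad \nu=\frac D{D-k+1}.
\]
In particular, every $\nu\in\big(\frac d{d-k+1},k\big]$ occurs as an exact exponent.
\item[(b)] There is $\obj\in C^\infty(\R^d)$ satisfying \eqref{eq:PL} with some $\ell_2>0$ and with $\dim\W=k$, such that the bound $E_0(t)=\bO(t^{-\nu/2})$ fails for all $\nu>1$, all $\sigma<\ell_1/\ell_2$ and all initial laws.
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption \ref{ass:2} holds for every $\sigma>0$ if $\obj$ is a $C^2$ PL function with Lipschitz gradient. For $\nu=d/(n+1)$, the constants in \eqref{eq:main} are then independent of $\sigma$. Theorem \ref{thm:main}(c) applies, for example, if $\W$ is a Lipschitz graph or a semialgebraic set; see \cite[Chapter 5]{YC} for the latter. We do not track the dependence of the constants on $d$, and we do not improve \eqref{eq:FSW} for objectives without a PL inequality.
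\end{remark}

The upper bounds follow Nash's method \cite{Nash,CKS}, so the main task is to obtain a Nash inequality from \eqref{eq:PL}. We get it from the topology of $\W$. The principle that quantitative contractibility yields potential estimates and Poincar\'e inequalities is due to Semmes \cite{Sem}, whose Poincar\'e inequality concerns $k$-manifolds in which balls have volume comparable to $R^k$; see also \cite{BMW}. Without that volume condition, Kinneberg \cite{Kin} bounded the size of separating sets from below in terms of in-radii. We need a pointwise estimate for sets that may grow faster than $R^k$ and whose small-scale geometry is not controlled, and we prove it directly. Our lower bounds rest on the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. They are in the spirit of Coulhon and Grigor'yan \cite{CG}, who deduce lower heat kernel bounds from upper ones. The self-similar example adapts an iteration familiar from quasiconformal mappings \cite{GV}.

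Section \ref{sec:geometry} contains the geometric estimates, and Section \ref{sec:nash} turns them into Theorem \ref{thm:main}(a),(b). Theorem \ref{thm:main}(c) and Theorem \ref{thm:sharp} are proved in Section \ref{sec:sharp}. Section \ref{sec:transience} treats transience.

\section{The set of minimizers under a global Polyak--{\L}ojasiewicz condition}\label{sec:geometry}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{ass:1}
The function $\obj$ has a locally Lipschitz gradient and $\min\obj=0$. The inequalities \eqref{eq:PL} hold almost everywhere, with $\ell_1>0$, $\ell_2,\ell_3\ge0$ and $\sigma\ell_2<\ell_1$.
\end{assumption}

\begin{assumption}\label{ass:2}
Assumption \ref{ass:1} holds with $\ell_2=0$, and $\obj\in C^2(\R^d)$.
\end{assumption}

Assumption \ref{ass:1} is in force from now on. It is implied by the hypotheses of the two-phase statement in \cite[Theorem 1]{FSW}. We write $\delta(w)=\dist(w,\W)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\En(f)=\int|\nabla f|^2d\pi$.

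The solution of \eqref{eq:langevin} does not explode. Indeed, start it at a point $w_0$ and stop it at the exit time $T_R$ from $B(w_0,R)$. As in \cite[Section 2]{FSW}, It\^o's formula (in Krylov's form if $\obj\notin C^2$) gives
\[
\Big(1-\frac{\sigma\ell_2}{\ell_1}\Big)\,\E\int_0^{t\wedge T_R}|\nabla\obj(w_s)|^2ds\le\obj(w_0)+\sigma\ell_3t .
\]
Hence $\E|w_{t\wedge T_R}-w_0|^2$ is bounded uniformly in $R$, and $\Pp(T_R\le t)\to0$ as $R\to\infty$.

We use the standard identification of the transition semigroup with the symmetric Markov semigroup $P_t=e^{\sigma t\mathfrak L}$, where $-\mathfrak L$ is the self-adjoint operator of the form $\En$ on $H^1(\pi)$; see \cite{FOT} and \cite[Section 5]{FSW}. In particular $\varphi_t=P_t\varphi_0$, and $P_t$ is a contraction of $L^1(\pi)$. By the spectral theorem, $E_j(t)$ is the integral of $\lambda^je^{-2\sigma t\lambda}$ against a finite measure on $[0,\infty)$. Therefore each $E_j$ is non-increasing, and
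\begin{equation}\label{eq:spectral}
E_j'=-2\sigma E_{j+1},\qquad E_j(t)\le\Big(\frac j{e\sigma t}\Big)^jE_0(t/2).
\end{equation}

\paragraph{Normalization.} The process $r_\sigma^{-1}w_{t/\ell_1}$ solves \eqref{eq:langevin} with noise level $1$ and objective $\sigma^{-1}\obj(r_\sigma\,\cdot)$. Its energy of order zero at time $t$ equals $r_\sigma^dE_0(t/\ell_1)$. In Sections \ref{sec:geometry} and \ref{sec:nash} we may thus assume that $\sigma=\ell_1=r_\sigma=1$ and
\begin{equation}\label{eq:normal}
|\nabla\obj|^2\ge\obj,\qquad|\Delta\obj|\le\beta\obj+\kappa,
\end{equation}
where $\beta=\sigma\ell_2/\ell_1<1$ and $\kappa=\ell_3/\ell_1$ in terms of the original parameters. In these two sections, constants depend only on $d,\beta,\kappa$ and $A$, unless indicated otherwise.

\subsection{Retraction onto the minimizers}

Part (i) of the following lemma is the classical length estimate of {\L}ojasiewicz; compare \cite[Lemma 2.1 and Proposition 4.2]{BCR}.

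\begin{lemma}\label{lem:retract}
\begin{enumerate}
\item[(i)] There is a continuous map $\Pi:\R^d\to\W$, equal to the identity on $\W$, such that $\delta(w)\le|\Pi(w)-w|\le2\sqrt{\obj(w)}$. In particular, $\W$ is contractible.
\item[(ii)] For each $R>0$ there is $C_R$ such that $\obj\le C_R$ on $\{\delta\le R\}$.
\item[(iii)] If $\beta=0$, there is $K\ge1$ such that $|\Pi(w)-w|\le K\delta(w)$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along the gradient flow $\dot z=-\nabla\obj(z)$, $z(0)=w$, we have $\obj(z(t))\le e^{-t}\obj(w)$. As long as $\obj(z)>0$, we also have
\[
-\frac d{dt}\,2\sqrt{\obj(z)}=\frac{|\nabla\obj(z)|^2}{\sqrt{\obj(z)}}\ge|\dot z| .
\]
So the trajectory after time $t$ has length at most $2e^{-t/2}\sqrt{\obj(w)}$. The flow is therefore global and converges locally uniformly in $w$. Its limit $\Pi$ has the properties in (i).

Next, write $\Delta\obj=g_1\obj+g_2$ with measurable $|g_1|\le\beta$ and $|g_2|\le\kappa$. The Harnack inequality for non-negative solutions of this equation \cite[Theorems 8.17 and 8.18]{GT} reads
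\[
\sup_{B(x,R)}\obj\le C(d,\beta R^2)\Big(\inf_{B(x,R)}\obj+\kappa R^2\Big).
\]
Taking $x\in\W$ gives (ii). For $\beta=0$ it gives $\obj\le C\kappa\delta^2$, and (iii) follows from (i).
\end{proof}

By (ii), $\pi$ is bounded below on $\{\delta\le1\}$, so it has infinite mass whenever $\W$ is unbounded. The additional growth hypothesis used for this implication in \cite{FSW} is thus automatic.

Rebjock and Boumal \cite[Theorem 2.16]{RB} proved that the minimizers of a $C^2$ function satisfying a PL inequality form, near each of their points, a $C^1$ submanifold without boundary. Under Assumption \ref{ass:2}, $\W$ is therefore a contractible manifold, closed in $\R^d$, of some dimension $k$. If it is unbounded, then $k\ge1$.

\begin{lemma}\label{lem:porous}
Under Assumption \ref{ass:2}, if $k<d$, then $\W$ has growth at most $D$ for some $D\in[d-1,d)$.
\end{lemma}

\begin{proof}
Every ball $\overline B(z,R)$ contains a point with $\delta\ge R/K$. Otherwise $|\Pi(w)-w|\le R'<R$ on the ball. For each $v\in B(z,R-R')$, the map $w\mapsto v+w-\Pi(w)$ would then send $\overline B(z,R)$ into itself, and Brouwer's theorem would give a point with $\Pi(w)=v$. Then $\W$ would contain a ball, contrary to $k<d$.

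Fix an integer $M>2K\sqrt d$ and divide any cube into $M^d$ equal closed subcubes. Applying the previous paragraph to the inscribed ball shows that one of the subcubes misses $\W$. By iteration, at most $(M^d-1)^i$ unit subcubes of a cube of side $M^i$ meet $\W$. This gives \eqref{eq:growth} with $D=\log(M^d-1)/\log M$.
\end{proof}

\subsection{A potential estimate}

Fix a maximal $1$-separated set $Y\subset\W$. The open balls $B(y,1)$, $y\in Y$, cover $\W$.

\begin{proposition}\label{prop:potential}
Let $\W$ be unbounded. Let $m=1$, or let Assumption \ref{ass:2} hold and $m=k$. Then every non-negative $u\in C_c(\R^d)$ satisfies
\begin{equation}\label{eq:potential}
u(x)\le C\sum_{y\in Y}\frac{1}{(1+|x-y|)^{m-1}}\,\osc_{B(y,1)}u\qquad\text{for all }x\in\W .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $x=0$ and $u(0)>0$. If a set $\Gamma\subset\W$ satisfies $u(\Gamma)\supset(0,u(0))$, then the intervals $u(B(y,1))$ with $B(y,1)\cap\Gamma\ne\emptyset$ cover $(0,u(0))$, so
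\begin{equation}\label{eq:cover}
u(0)\le\sum_{y\in Y:\ B(y,1)\cap\Gamma\ne\emptyset}\ \osc_{B(y,1)}u .
\end{equation}
For $m=1$ we take $\Gamma=\W$, which is connected and unbounded. For $m=k\ge2$ we construct a much thinner random set $\Gamma$.

\smallskip\noindent
\emph{Step 1. Random walls.} Choose $\varepsilon>0$ so that $\varepsilon'=e^\varepsilon-1+\sqrt d\,\varepsilon$ satisfies $(K+1)\varepsilon'<1$. For $w\neq0$ put
\[
\Psi(w)=\big(\log|w|,\,w/|w|\big)\in\R^{d+1}.
\]
Let $\xi^1,\dots,\xi^{k-1}$ be independent and uniform in $[0,\varepsilon]^{d+1}$, and define
\[
W_i=\big\{w\ne0:\ \Psi_l(w)\in\xi^i_l+\varepsilon\mathbb Z\text{ for some }l\big\},\qquad
\Gamma=\W\cap W_1\cap\dots\cap W_{k-1}.
\]
The set $\Gamma\cup\{0\}$ is closed. The complement of $W_i$ in $\R^d\setminus\{0\}$ is a disjoint union of open \emph{cells}, the preimages under $\Psi$ of open cubes of side $\varepsilon$. Two points $w,w'$ of the same cell satisfy
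\begin{equation}\label{eq:cell}
|w-w'|\le\big||w|-|w'|\big|+|w|\,\Big|\frac w{|w|}-\frac{w'}{|w'|}\Big|\le\varepsilon'|w| .
\end{equation}
If $|y|\ge2$, each coordinate of $\Psi$ maps $B(y,1)$ into an interval of length at most $4/|y|$. Hence $W_i$ meets $B(y,1)$ with probability at most $4(d+1)/(\varepsilon|y|)$. By independence, for all $y$,
\begin{equation}\label{eq:hit}
\Pp\big(W_i\cap B(y,1)\ne\emptyset\text{ for all }i\big)\le C(1+|y|)^{1-k}.
\end{equation}

In the next two steps the walls are fixed, and homology is singular homology with coefficients in $\mathbb Z/2$. Set $O=\W\setminus(\Gamma\cup\{0\})$.

\smallskip\noindent
\emph{Step 2. The inclusion induces the zero map $H_{k-1}(O)\to H_{k-1}(\W\setminus\{0\})$.}
The non-empty traces on $\W$ of the cells of $W_1,\dots,W_{k-1}$ form an open cover of $O$. Each point lies in at most $k-1$ of them. The nerve $\mathcal N$ of this cover thus has dimension at most $k-2$, and $H_{k-1}(\mathcal N)=0$.

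A subordinate partition of unity defines a continuous map $g:O\to\mathcal N$. Choose a point in each member of the cover and extend affinely over simplices to obtain $h:\mathcal N\to\R^d$. By \eqref{eq:cell}, the simplex spanned by the members containing a point $w\in O$ is mapped by $h$ into $\overline B(w,\varepsilon'|w|)$. For $z$ in this ball, Lemma \ref{lem:retract}(iii) gives
\[
|\Pi(z)-w|\le(K+1)|z-w|<|w|,\qquad\text{so}\quad\Pi(z)\ne0 .
\]
Consequently $\Pi\circ h$ maps $\mathcal N$ into $\W\setminus\{0\}$. For the same reason, $\Pi\big((1-s)w+s\,h(g(w))\big)$, $0\le s\le1$, is a homotopy in $\W\setminus\{0\}$ from the inclusion of $O$ to $\Pi\circ h\circ g$. The induced map therefore factors through $H_{k-1}(\mathcal N)=0$.

\smallskip\noindent
\emph{Step 3. The function $u$ takes every value $v\in(0,u(0))$ on $\Gamma$.}
Suppose that it omits $v$. The compact set $Q=(\Gamma\cup\{0\})\cap\{u\ge v\}$ is then contained in the $k$-manifold $S=\W\cap\{u>v\}$. Moreover $0\in Q$ and $S\setminus Q\subset O$. There is a class $\omega\in H_k(S,S\setminus Q)$ that restricts to the generator of $H_k(S,S\setminus\{z\})$ for every $z\in Q$ \cite[Lemma 3.27]{Hat}. By excision, the image of $\omega$ in $H_k(\W,\W\setminus\{0\})$ is non-zero. Since $H_k(\W)=0$, the boundary map
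\[
H_k(\W,\W\setminus\{0\})\to H_{k-1}(\W\setminus\{0\})
\]
is injective. By naturality, $\partial\omega\in H_{k-1}(S\setminus Q)$ has non-zero image in $H_{k-1}(\W\setminus\{0\})$. As $S\setminus Q\subset O$, this contradicts Step 2.

\smallskip
Thus \eqref{eq:cover} holds for every choice of the walls. Enlarge its sum to all $y$ such that $B(y,1)$ meets every $W_i$, take expectations, and use \eqref{eq:hit}.
\end{proof}

\section{Nash inequality and decay estimates}\label{sec:nash}

Let $\W$ be unbounded. Set $(m,D)=(1,d)$ in case (a) of Theorem \ref{thm:main}. In case (b), set $m=k$ and let $D\in[k,d]$ satisfy \eqref{eq:growth}. In both cases $\nu=D/(D-m+1)\in[1,d]$.

\subsection{The Nash inequality}

We first reduce the problem to a neighborhood of $\W$. This is the usual Lyapunov argument; see \cite{BBCG}.

\begin{lemma}\label{lem:lyap}
There are constants $a,C$ such that, for all $f\in C_c^\infty(\R^d)$,
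\[
\|f\|_2^2\le C\,\En(f)+C\int_{\{\delta<a\}}f^2\,dw .
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-\beta)/2$. Integration by parts and \eqref{eq:normal} give
\begin{align*}
0\le\int|\nabla f-\theta f\nabla\obj|^2d\pi
&=\En(f)+\theta\int f^2\big(\Delta\obj-(1-\theta)|\nabla\obj|^2\big)d\pi\\
&\le\En(f)-\theta\int f^2(\theta\obj-\kappa)\,d\pi .
\end{align*}
Choose $a$ with $\theta a^2/4=\kappa+1$. Since $\obj\ge\delta^2/4$, we have $\theta\obj-\kappa\ge1-(\kappa+1)\mathbf 1_{\{\delta<a\}}$. The claim follows because $\pi\le1$.
\end{proof}

\begin{proposition}\label{prop:nash}
There is $C_0$ such that, for all $f\in H^1(\pi)\cap L^1(\pi)$ and $s\ge1$,
\begin{equation}\label{eq:nash}
\|f\|_2^2\le C_0\big(s\,\En(f)+s^{-\nu/2}\|f\|_1^2\big).
\end{equation}
\end{proposition}

\begin{proof}
By cutting off and mollifying, we may take $0\ne f\in C_c^\infty(\R^d)$. The balls $B(y,a+1)$, $y\in Y$, cover $\{\delta<a\}$. The balls $B(y,a+2)$ have bounded overlap, and $\pi\ge c$ on them by Lemma \ref{lem:retract}(ii). Hence
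\begin{equation}\label{eq:overlap}
\sum_{y\in Y}\int_{B(y,a+2)}g\,dw\le C\int g\,d\pi\qquad\text{for all measurable }g\ge0 .
\end{equation}
Define $u(w)=\int_{B(w,a+1)}f(z)^2dz$. By Lemma \ref{lem:lyap},
\begin{equation}\label{eq:reduce}
\|f\|_2^2\le C\,\En(f)+C\sum_{x\in Y}u(x).
\end{equation}
Since $|\nabla u(w)|\le2\int_{B(w,a+1)}|f||\nabla f|\,dz$, the bound \eqref{eq:overlap} also gives
\begin{equation}\label{eq:osc}
\sum_{y\in Y}\osc_{B(y,1)}u\le C\,\|f\|_2\,\En(f)^{1/2}.
\end{equation}
We split the sum in \eqref{eq:reduce} using the set
\[
Y'=\Big\{x\in Y:\ \int_{B(x,a+1)}|f|\,dw>s^{-\nu/2}\|f\|_1\Big\}.
\]
By \eqref{eq:overlap}, $\#Y'\le Cs^{\nu/2}$.

\smallskip\noindent
\emph{Step 1. Points outside $Y'$.} The Euclidean Poincar\'e inequality on a ball gives
\[
u(x)\le C\int_{B(x,a+1)}|\nabla f|^2dw+C\Big(\int_{B(x,a+1)}|f|\,dw\Big)^2 .
\]
Summing and using \eqref{eq:overlap}, we get $\sum_{x\in Y\setminus Y'}u(x)\le C\,\En(f)+Cs^{-\nu/2}\|f\|_1^2$.

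\smallskip\noindent
\emph{Step 2. Points of $Y'$.} Fix $y\in Y$ and list $Y'$ as $x_1,x_2,\dots$ by increasing distance from $y$. By \eqref{eq:growth}, $i\le A(1+|x_i-y|)^D$. Since $(m-1)/D=1-1/\nu$,
\[
\sum_{x\in Y'}(1+|x-y|)^{1-m}\le A\sum_{i=1}^{\#Y'}i^{1/\nu-1}\le A\nu\,(\#Y')^{1/\nu}\le Cs^{1/2}.
\]
Summing \eqref{eq:potential} over $x\in Y'$ and using \eqref{eq:osc}, we get $\sum_{x\in Y'}u(x)\le Cs^{1/2}\|f\|_2\,\En(f)^{1/2}$.

\smallskip
Insert both bounds into \eqref{eq:reduce}. Young's inequality and $s\ge1$ then give \eqref{eq:nash}.
\end{proof}

\subsection{Decay of the law and of the energies}

\begin{proposition}\label{prop:decay}
For all $f\in L^1(\pi)\cap L^2(\pi)$ and $t>0$,
\[
\|P_tf\|_2^2\le Ct^{-\nu/2}\|f\|_1^2+e^{-ct}\|f\|_2^2 .
\]
\end{proposition}

\begin{proof}
Let $\|f\|_1=1$ and $\psi(t)=\|P_tf\|_2^2/(2C_0)>0$, so that $\psi'=-\En(P_tf)/C_0$. Apply \eqref{eq:nash} to $P_tf$ with $s=\max\{1,\psi^{-2/\nu}\}$. Since $\|P_tf\|_1\le1$ and $s^{-\nu/2}\le\psi$, we obtain $\En(P_tf)\ge\psi/s$, that is,
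\[
\psi'\le-C_0^{-1}\min\{\psi,\psi^{1+2/\nu}\}.
\]
If $\psi(t/2)\ge1$, then $\psi\ge1$ on $[0,t/2]$, and $\psi(t)\le\psi(t/2)\le e^{-t/(2C_0)}\psi(0)$. Otherwise $(\psi^{-2/\nu})'\ge2/(\nu C_0)$ on $[t/2,t]$, and $\psi(t)\le(\nu C_0/t)^{\nu/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a),(b)]
Apply Proposition \ref{prop:decay} to $\varphi_0$, for which $\|\varphi_0\|_1=1$. Undoing the normalization, we find
\[
E_0(t)\le Cr_\sigma^{-d}(\ell_1t)^{-\nu/2}+e^{-c\ell_1t}E_0(0).
\]
Together with \eqref{eq:spectral}, this is \eqref{eq:main} after a change of $C$ and $c$. For compact $Z$, symmetry of the semigroup and Proposition \ref{prop:decay} give
\[
\rho_t(Z)=\int P_{t/2}\varphi_0\,P_{t/2}\mathbf 1_Z\,d\pi\le\|P_{t/2}\varphi_0\|_2\,\|P_{t/2}\mathbf 1_Z\|_2=\bO(t^{-\nu/2}).
\]
The choice $D=d$ gives $\nu=d/(n+1)$, and the last assertion of (b) is Lemma \ref{lem:porous}.
\end{proof}

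\begin{remark}
If $\W$ is bounded, then $\pi$ is finite and Lemma \ref{lem:lyap} extends by density to $f$ minus a constant. The Poincar\'e inequality on a ball containing $\{\delta<a\}$ then gives a spectral gap, as in \cite{BBCG}. So $E_j$ decays exponentially for $j\ge1$ in the one case excluded from Theorem \ref{thm:main}.
\end{remark}

\section{Optimality of the rates}\label{sec:sharp}

We return to the original units. From now on constants may depend on $\obj$, $\sigma$, $\rho_0$ and all fixed exponents.

\subsection{Lower bounds}

The next proposition shows that an upper bound is exact if there are cutoff functions of the matching size.

\begin{proposition}\label{prop:lower}
Let $\nu>0$ and $p>\max\{2,\nu\}$, and suppose that $E_0(t)=\bO(t^{-\nu/2})$. Suppose also that there are smooth functions $f_s:\R^d\to[0,1]$, $s\ge1$, such that $f_s\to1$ pointwise as $s\to\infty$ and
\begin{equation}\label{eq:cutoff}
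\int f_s^2\,d\pi\le Cs^\nu,\qquad\int|\nabla f_s|^p\,d\pi\le Cs^{\nu-p}.
\end{equation}
Then $E_j(t)\asymp t^{-j-\nu/2}$ for all $j\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1. Stationary increments.} Let $\Pp_\pi=\int\Pp_w\,d\pi(w)$, where $\Pp_w$ is the law of the path started at $w$. This $\sigma$-finite measure is stationary and invariant under time reversal on $[0,t]$. For $f\in C_c^\infty(\R^d)$,
\[
M_t=f(w_t)-f(w_0)-\sigma\int_0^t\mathfrak Lf(w_r)\,dr
\]
is a martingale under each $\Pp_w$, with quadratic variation $2\sigma\int_0^t|\nabla f(w_r)|^2dr$. If $\widehat M_t$ is the same functional of the reversed path, then $2(f(w_t)-f(w_0))=M_t-\widehat M_t$. The Burkholder--Davis--Gundy inequality, Jensen's inequality and stationarity yield
\begin{equation}\label{eq:LZ}
\E_\pi|f(w_t)-f(w_0)|^p\le\E_\pi|M_t|^p\le Ct^{p/2}\int|\nabla f|^pd\pi .
\end{equation}
The resulting bound on the increment extends to $f=f_s$. To see this, multiply $f_s$ by a cutoff at radius $R$, which increases $\|\nabla f_s\|_p$ by at most $C\|f_s\|_p/R$, and apply Fatou's lemma as $R\to\infty$.

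\smallskip\noindent
\emph{Step 2. The lower bound for $E_0$.} Let $0\le t'\le t''\le2t'+1$. By the Markov property, the Cauchy--Schwarz inequality and \eqref{eq:LZ},
\begin{align*}
\E|f_s(w_{t''})-f_s(w_{t'})|^{p/2}
&=\E_\pi\Big[\varphi_{t'}(w_0)\,|f_s(w_{t''-t'})-f_s(w_0)|^{p/2}\Big]\\
&\le C\,E_0(t')^{1/2}\big((1+t')^{p/2}s^{\nu-p}\big)^{1/2}
\le C\Big(\frac{1+t'}{s^2}\Big)^{(p-\nu)/4}.
\end{align*}
Apply Jensen's inequality and sum over the consecutive times $\min\{2^i-1,t\}$, $i\ge0$. The sum is geometric, so
\[
\E|f_s(w_t)-f_s(w_0)|\le C\Big(\frac{1+t}{s^2}\Big)^{(p-\nu)/(2p)}.
\]
Take $s=\Lambda\sqrt{1+t}$. If $\Lambda$ is large enough, independently of $t$, the right-hand side is at most $1/4$ and $\E f_s(w_0)\ge3/4$. Then
\[
\tfrac12\le\E f_s(w_t)\le\|f_s\|_2\,E_0(t)^{1/2}\le C(1+t)^{\nu/4}E_0(t)^{1/2}.
\]

\smallskip\noindent
\emph{Step 3. Higher orders.} The upper bounds follow from \eqref{eq:spectral}. If $E_j(t)\asymp t^{-j-\nu/2}$, there is $\Lambda'>1$ with $E_j(\Lambda't)\le E_j(t)/2$ for $t\ge1$. By \eqref{eq:spectral} and monotonicity,
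\[
2\sigma\Lambda't\,E_{j+1}(t)\ge E_j(t)-E_j(\Lambda't)\ge\tfrac12E_j(t),
\]
and induction on $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:volume}
If $\W$ has growth at most $D$, then for all $K',p'\ge0$ there is $C$ such that
\[
\int_{\{|w|\le R+K'\delta(w)\}}(1+\delta)^{p'}d\pi\le CR^D\qquad\text{for all }R\ge1 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be a maximal $1$-separated subset of $\W$. A point of the domain of integration with $i-1\le\delta<i$ lies within distance $i+1$ of some $y\in Y$ with $|y|\le R+(K'+2)i$. There are at most $C(Ri)^D$ such $y$. Since $\pi\le e^{-c\delta^2}$ by Lemma \ref{lem:retract}(i), the integral is at most $C\sum_{i\ge1}(Ri)^Di^{d+p'}e^{-c(i-1)^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Part (b) gives the upper bound with $\nu=k$. Let $\chi_0\in C_c^\infty(B(0,1))$ satisfy $0\le\chi_0\le1$ and $\chi_0(0)=1$. By Lemma \ref{lem:volume}, the functions $f_s=\chi_0(\cdot/s)$ satisfy \eqref{eq:cutoff} with $\nu=k$. Now apply Proposition \ref{prop:lower}.
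\end{proof}

\subsection{A self-similar objective}

We first construct a PL function whose minimizers form a curve with length of order $R^\alpha$ at scale $R$. Write $z=(r,y)\in\R\times\R^n$ and $q(z)=|y|^2$.

\begin{proposition}\label{prop:curve}
Let $n\ge1$ and $1<\alpha<n+1$. There is a PL function $V\in C^\infty(\R^{n+1})$ with bounded Hessian and $\min V=0$ that has the following properties.
\begin{enumerate}
\item[(i)] $V=q$ outside the set $\{r>\max(1,|y|)\}$.
\item[(ii)] The set $\gamma=\{V=0\}$ is a properly embedded smooth line. Its length in any ball of radius $R\ge1$ is at most $CR^\alpha$.
\item[(iii)] The set $\gamma_+=\gamma\cap\{r\ge0\}$ is a half-line issuing from $0$. For $s\ge1$, its initial arc of length $s$ lies in $\overline B(0,Cs^{1/\alpha})$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. The building block.} Let $\Omega=\{|r-\frac14|<\frac18,\ |y|<\frac18\}\subset B(0,\frac12)$. Since $\alpha<n+1$, we can choose an integer $N$ so large that $b=N^{1/\alpha}\ge64$ and that $\Omega$ contains disjoint closed balls $\overline B(z_i,2/b)$, $2\le i\le N$. Put $z_1=0$, and note that $N>b$.

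Choose distinct points $a_2,\dots,a_N$ on the segment $\{y=0,\ |r-\frac14|<\frac1{32}\}$, all different from the $z_i$. For some $\mu\in(0,1)$ there is a smooth diffeomorphism $G$ of $\R^{n+1}$, equal to the identity outside a compact subset of $\Omega$, such that
\[
G(z)=a_i+\mu(z-z_i)\qquad\text{on }B(z_i,2/b),\quad2\le i\le N .
\]
Indeed, since $n+1\ge2$, each $z_i$ can be joined to $a_i$ by a smooth path in $\Omega$ that avoids the other marked points. Contract each ball about its center by the factor $\mu$, and then translate the small balls along these paths, one after the other. For small $\mu$, each move is the flow of a time-dependent vector field that has compact support in $\Omega$ and vanishes on the other balls.

Choose a smooth $g:[0,\infty)\to[0,\infty)$ with $g'>0$, such that $g(s)=s/\mu^2$ for $s\le(2\mu/b)^2$ and $g(s)=s$ for $s\ge1/256$. This is possible because $(2/b)^2<1/256$. Choose $\chi\in C_c^\infty((\frac18,\frac38))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac3{16},\frac5{16}]$. Define
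\[
F(r,y)=\chi(r)\,g(|y|^2)+(1-\chi(r))\,|y|^2,\qquad U=F\circ G .
\]
By construction,
\begin{equation}\label{eq:block}
U-q\in C_c^\infty(\Omega),\qquad U(z)=q(z-z_i)\quad\text{on }B(z_i,2/b),\quad1\le i\le N .
\end{equation}
In particular $U$ has bounded Hessian. We have $c|y|^2\le F\le C|y|^2$ and $|\nabla_yF|\ge c|y|$, and $G$ is bi-Lipschitz. Hence $U$ is a PL function. Its zero set $G^{-1}(\{y=0\})$ is a smooth curve whose length in a ball of any radius $R>0$ is at most $CR$.

\smallskip\noindent
\emph{Step 2. Iteration.} Set $U_0=q$ and, for $j\ge1$,
\[
U_j(z)=\begin{cases}U_{j-1}(z-b^jz_i)&\text{if }z\in B(b^jz_i,b^{j-1})\text{ for some }1\le i\le N,\\ b^{2j}\,U(b^{-j}z)&\text{otherwise.}\end{cases}
\]
By induction, $U_j=q$ outside $\bigcup_{1\le l\le j}b^l\Omega\subset B(0,b^j/2)$. Together with \eqref{eq:block}, this shows that both formulas equal $q(z-b^jz_i)$ when $b^{j-1}/2\le|z-b^jz_i|<2b^{j-1}$. Hence $U_j$ is smooth, and near every point it coincides with a function of the form $\lambda^2U((\cdot-z_0)/\lambda)$. Such rescalings preserve the PL constant and the Hessian bound, so all the $U_j$ inherit these from $U$.

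Since $z_1=0$, we have $U_{j+1}=U_j$ on $B(0,b^j)$. Define $V=U_j$ on $B(0,b^j)$. This is a smooth PL function with bounded Hessian. It equals $q$ outside $\bigcup_{l\ge1}b^l\Omega$, which proves (i). Its zero set $\gamma$ is a closed, unbounded, smooth one-dimensional submanifold, and it is connected by Lemma \ref{lem:retract}(i). So $\gamma$ is a properly embedded line, and by (i) the set $\gamma_+$ is a half-line issuing from $0$.

\smallskip\noindent
\emph{Step 3. Lengths.} Let $L_j$ be the length of $\{U_j=0\}\cap B(0,b^j)$. Then $L_0=2$ and $L_j=NL_{j-1}+b^jL_*$, where $L_*$ is the length of $\{U=0\}$ in $B(0,1)\setminus\bigcup_iB(z_i,1/b)$. Since $N>b$,
\begin{equation}\label{eq:length}
2N^j\le L_j\le CN^j=Cb^{j\alpha}.
\end{equation}

We show by induction on $j$ that $\{U_j=0\}$ has length at most $C_1R^\alpha$ in each ball $B$ of radius $R\ge1$, with $C_1$ independent of $j$. This is clear for $j=0$. For $j\ge1$ there are three cases.
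\begin{itemize}
\item If $R\ge b^{j-1}/4$, the length is at most $L_j+2R\le CR^\alpha$.
\item If $B$ misses all the balls $B(b^jz_i,b^{j-1}/2)$, then $U_j=b^{2j}U(b^{-j}\cdot)$ on $B$, and the length is at most $CR$.
\item Otherwise $B\subset B(b^jz_i,b^{j-1})$ for some $i$, and the induction hypothesis applies with the same $C_1$.
\end{itemize}
This proves (ii).

The sphere $\{|z|=b^j\}$ is disjoint from all the sets $b^l\Omega$, so $\gamma_+$ meets it only at $(b^j,0)$. Hence $\gamma_+\cap B(0,b^j)$ is an initial arc of $\gamma_+$. Its length is $L_j-b^j\ge N^j$, by \eqref{eq:length}. Taking the least $j\ge0$ with $N^j\ge s$, for which $b^j\le bs^{1/\alpha}$, proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Write $w=(x,y)\in\R^k\times\R^n$ with $n=d-k$. For $D=k$, take $\obj=|y|^2$ and apply Theorem \ref{thm:main}(c). For $k<D<d$, let $\alpha=D-k+1\in(1,n+1)$, so that $\nu=D/\alpha$. With $V$ from Proposition \ref{prop:curve}, define
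\[
\obj=V\circ\zeta,\qquad\zeta(x,y)=(|x|,y).
\]

\smallskip\noindent
\emph{Step 1. The hypotheses.} We have $\obj=|y|^2$ for $|x|<1$, so $\obj$ is smooth. Since $|\nabla\obj|=|\nabla V|\circ\zeta$, it is a PL function. The eigenvalues of its Hessian are those of $\nabla^2V$ and, with multiplicity $k-1$, the number $\partial_rV/r$. The latter vanishes unless $|y|<r$, and in that case $|\partial_rV(z)|\le C|z|\le2Cr$ because $\nabla V(0)=0$. So the Hessian is bounded, and Assumption \ref{ass:2} holds for all $\sigma$. The manifold $\W=\zeta^{-1}(\gamma_+)$ has dimension $k$, as one sees near the origin.

\smallskip\noindent
\emph{Step 2. The upper bound.} The curve $\gamma$ has length at least $1/2$ in every ball of radius $1/2$ centered on it. By Proposition \ref{prop:curve}(ii), the part of $\gamma_+$ in a ball of radius $R\ge1$ can thus be covered by $CR^\alpha$ unit balls centered on $\gamma_+$. The preimage under $\zeta$ of one such ball is the unit neighborhood of a round sphere of dimension $k-1$, possibly reduced to a point. Whatever the radius of that sphere, a $1$-separated subset of this neighborhood has at most $CR^{k-1}$ points in a ball of radius $R$. Since $\zeta$ is $1$-Lipschitz, $\W$ has growth at most $\alpha+k-1=D$. Theorem \ref{thm:main}(b) gives $E_0(t)=\bO(t^{-\nu/2})$.

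\smallskip\noindent
\emph{Step 3. Cutoffs in arc length.} Let $\Pi_V:\R^{n+1}\to\gamma$ be the retraction of Lemma \ref{lem:retract} for $V$, with constant $K$ in part (iii). The gradient flow of $V$ preserves the hyperplane $\{r=0\}$, so $\Pi_V$ maps $\{r\ge0\}$ into $\gamma_+$. Let $\tau(w)$ be the length of the arc of $\gamma_+$ from $0$ to $\Pi_V(\zeta(w))$. This is a continuous function on $\R^d$.

Since $\dist(\zeta(w),\gamma)\le\delta(w)$, every $w'\in B(w,1)$ satisfies
\begin{equation}\label{eq:arc}
|\Pi_V(\zeta(w'))-\zeta(w)|\le1+K(1+\delta(w)).
\end{equation}
The image of $B(w,1)$ under $\Pi_V\circ\zeta$ is connected, hence an arc. By \eqref{eq:arc} and Proposition \ref{prop:curve}(ii), its length is at most $C(1+\delta(w))^\alpha$. This bounds the oscillation of $\tau$ on $B(w,1)$.

Let $\eta$ be a smooth probability density with compact support in $B(0,1)$, and set
\[
f_s=\eta*(1-\tau/s)_+,\qquad s\ge1 .
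\]
Then $0\le f_s\le1$, $f_s\to1$ pointwise, and $|\nabla f_s|\le Cs^{-1}(1+\delta)^\alpha$. If $f_s(w)\ne0$, then $\tau(w')<s$ for some $w'\in B(w,1)$. Since $|\zeta(w)|=|w|$, Proposition \ref{prop:curve}(iii) and \eqref{eq:arc} show that $f_s$ is supported in $\{|w|\le Cs^{1/\alpha}+K\delta(w)\}$. Lemma \ref{lem:volume} now gives \eqref{eq:cutoff} with $\nu=D/\alpha$, for every $p$. Proposition \ref{prop:lower} completes the proof.
\end{proof}

\subsection{An objective with unbounded Laplacian}

When $\ell_2>0$, the minimizers can form a thin tube, and their dimension no longer improves the exponent.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
For $w=(x,y,y')\in\R^k\times\R\times\R^{d-k-1}$, define
\[
v(x,y)=\arsinh y-\sqrt{1+|x|^2},\qquad\obj(w)=\sinh^2v+|y'|^2 .
\]
The set $\W$ is a graph over $\R^k$. The first and second derivatives of $v$ are bounded, so $|\Delta\obj|\le C(1+\obj)$. Next,
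\[
|\nabla\sinh^2v|^2=4\sinh^2v\,\cosh^2v\,|\nabla v|^2,\qquad|\nabla v|^2=\frac{|x|^2}{1+|x|^2}+\frac1{1+y^2}.
\]
If $|x|\ge1$, then $|\nabla v|^2\ge1/2$. If $|x|\le1$, then $\cosh v\ge e^{-\sqrt2}\sqrt{1+y^2}$. In both cases $\cosh^2v\,|\nabla v|^2\ge c$, so \eqref{eq:PL} holds.

For $R\ge1$ and $|y|\le R$ we have $\sinh^2v\ge(|x|-\arsinh R)_+^2$. Integrating first in $x$ and $y'$ gives
\[
\pi(B(0,R))\le CR\,(1+\log R)^k .
\]
Thus the functions $f_s=\chi_0(\cdot/s)$ satisfy \eqref{eq:cutoff} with any exponent $\nu'>1$. Suppose that $E_0(t)=\bO(t^{-\nu/2})$ for some $\nu>1$. Applying Proposition \ref{prop:lower} with an exponent $\nu'\in(1,\nu)$ gives $E_0(t)\ge ct^{-\nu'/2}$ for $t\ge1$, a contradiction.
\end{proof}

\begin{remark}
The $C^2$ hypothesis in Assumption \ref{ass:2} is also needed. The squared distance to the solid cylinder $\R\times\overline B(0,1)\subset\R\times\R^{d-1}$ is a PL function with Lipschitz gradient, and its set of minimizers has dimension $d$. The dynamics consists of a one-dimensional Brownian motion and an ergodic transversal diffusion, so the exponent is $\nu=1$.
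\end{remark}

\section{Characterizing transience}\label{sec:transience}

We call the dynamics \emph{transient} if the expected occupation time $\int_0^\infty\rho_t(Z)\,dt$ is finite for every compact set $Z$ and every initial law with $\varphi_0\in L^2(\pi)$. For a quadratic objective of rank $n$, this happens exactly when $d\ge n+3$. In the whole PL class the threshold is different.

\begin{corollary}
Let $1\le n\le d-1$, and consider the objectives that satisfy Assumption \ref{ass:2} with $\dim\W=d-n$.
\begin{enumerate}
\item[(i)] For each of them, $\sup_w\rho_t(B(w,R_t))\to0$ whenever $R_t=o(t^{1/(2n+2)})$.
\item[(ii)] If $d\ge2n+2$, the dynamics is transient for each of them and for every $\sigma>0$.
\item[(iii)] If $d\le2n+1$, one of them is smooth, has bounded Hessian, and gives a non-transient dynamics for every $\sigma>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\pi\le1$, the Cauchy--Schwarz inequality and Theorem \ref{thm:main}(b) give
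\[
\rho_t(B(w,R))^2\le CR^dE_0(t)\le CR^d\,t^{-d/(2n+2)},
\]
which proves (i).

If $d\ge2n+2$, then $k=d-n\ge3$, and $D/(D-k+1)$ is strictly decreasing in $D$. Theorem \ref{thm:main}(b) applies with some $D<d$, hence with some $\nu>d/(n+1)\ge2$. So $\rho_t(Z)$ is integrable in time, which proves (ii).

If $d\le2n+1$, then $d/(n+1)<2$. Theorem \ref{thm:sharp}(a), with $D$ close to $d$, provides an objective with exact exponent $\nu<2$. Let $Z$ be a closed ball and $\varphi_0=\mathbf 1_Z/\pi(Z)$. Then
\[
\rho_t(Z)=\pi(Z)\,E_0(t/2)\asymp t^{-\nu/2},
\]
which is not integrable. This proves (iii).
\end{proof}

\end{document}
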